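# BEST LINEAR PREDICTOR WITH MISSING RESPONSE: A STAIRCASE OF EFFICIENCY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the efficiency bound for a contrast of the Best Linear Predictor when responses are missing at random, the number $k$ of regressors is proportional to the number $n$ of complete observations, and the first stage is known only through its mean square rates. Under small misspecification, the bound is a step function of these rates. If the regression error is $n^{-a}$ and the propensity score error is $n^{-b}$, the asymptotic minimax variance is given, away from the jumps, by $m=\lceil (1/2-a)/b\rceil$ iterations of a Marchenko–Pastur map. With independent regressors, constant noise variance and $k/n\to\gamma$, it equals the classical bound times $1+\gamma+\dots+\gamma^{m-1}$. We prove the lower bound, with this constant, for all estimators, and we attain it with a feasible, asymptotically normal one. The results cover heteroskedastic noise, general sub-Gaussian regressors and $k>n$.

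*Key words and phrases.* efficiency bound, many regressors, missing at random, higher order influence functions.

## 1. Introduction

The accuracy of a first stage usually decides whether an estimator is valid, and has no effect on the best attainable variance. Chernozhukov and Semenova [1] study two estimators of the Best Linear Predictor (BLP) that follow this pattern. The Locally Robust Estimator (LRE) asks for $o(n^{-1/4})$ errors in the propensity score and the regression function. Inverse Probability Weighting (IPW) needs no regression estimate, and asks instead for small misspecification of the linear model. When that model is nearly correct and $k/n\to0$, the two have the same variance. They separate when $k/n\to\gamma>0$. With many incomplete observations, LRE keeps its variance. IPW, which for constant weights is least squares, pays the factor $1/(1-\gamma)$ and is undefined for $k>n$. We ask what lies between them: how much precision does a first stage of given accuracy buy?

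This paper gives the exact answer. Let $\mathbf g$ and $\mathbf{ps}$ be the errors of the two first-stage estimates, and let $m$ be the least integer with $\sqrt n\,\mathbf g\,\mathbf{ps}^m\to0$. Apart from boundary cases, the minimax variance depends on the first-stage rates only through $m$. For example, let the regressors be independent, the noise variance constant, and $\mathbf g=\mathbf{ps}=n^{-a}$.

| first-stage exponent | minimax variance / classical bound |
|---|---|
| $1/4<a<1/2$ | $1$ |
| $1/6<a<1/4$ | $1+\gamma$ |
| $1/8<a<1/6$ | $1+\gamma+\gamma^2$ |
| $a\downarrow0$ | $1/(1-\gamma)$ if $\gamma<1$, and $\infty$ otherwise |

LRE occupies the first step, and least squares is the limit of the steps.

Several lines of earlier work are related. Treating the first stage as a black box with known error is the structure-agnostic formulation of [2]. The optimality results in that literature, such as [2], [3], [4], concern rates. Our estimator is a higher order influence function estimator in the sense of [5], where the product form of its bias originates. Such estimators attain the classical bound when $k$ is small relative to $n$ [6], and similar U-statistics are used for larger $k$ in [7], [8]. Their interpretation as leave-one-out updates of the regression is in [9]. Variances are compared within classes of higher order estimators in [5], and in work of Escanciano and Terschuur described in [9]. Those comparisons do not bound the risk of arbitrary estimators.

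For $k$ proportional to $n$, particular estimators are analyzed in [10], [11]. The closest lower bound is that of Lu [12], who finds the minimax rate for a contrast in an exactly linear model with $k>n$ and an unknown design covariance of bounded condition number. That rate is slower than $n^{-1/2}$. Here the propensity score estimate localizes the design, the rate $n^{-1/2}$ returns, and the question is the constant.

We make three contributions. First, we show that the extra variance of higher order corrections is unavoidable, with its exact constant and at every order. We know of no earlier bound of this kind. Second, we identify the optimal corrections. Inverse propensity weights should enter at most once, at the last step, and earlier steps should use weights that depend on leverage. Finally, the proof gives a way to construct least favorable priors for non-Gaussian designs. The bound coincides with finitely many steps of a state evolution. In [13], expressions of that type limit algorithms that run a fixed number of iterations, whereas here they limit every estimator.

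Section 2 introduces the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 evaluates them for independent regressors. Sections 5–7 contain the proofs.

## 2. Set-Up

### 2.1. Model for BLP with a Given First Stage

We condition on which responses are observed. There are $n$ i.i.d. complete observations $(x_i,y_i)$ with $x_i\sim G$ and, independently, $N-n$ i.i.d. incomplete observations $x_i\sim F_0$. Put $\pi=n/N$. The population law of $x$ is $F=\pi G+(1-\pi)F_0$. The propensity score is $s=\pi w$, where $w=dG/dF$. Missingness at random means that the law of $y$ given $x$ is the same in both groups.

For a dictionary $p(x)\in\mathbb R^k$, write $p_i=p(x_i)$ and
$$g(x)=\mathbb E[y|x],\qquad \epsilon=y-g(x),\qquad \beta=(\mathbb E_Fpp')^{-1}\mathbb E_F\,pg,\qquad r=g-p'\beta .$$
The target is $\alpha'\beta$ for a given unit vector $\alpha$. All objects may change with $n$, except the positive constants $c,C$ and the integer $m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|f\|_q$ for the $L^q(F_0)$ norm.

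The first stage consists of a propensity score $\hat s=\pi\hat w$, a coefficient vector $\tilde\beta$, and an estimate $\hat\sigma^2(x)$ of the noise variance $\sigma^2(x)$. As in [2], it comes from separate data and is treated as nonrandom. If $\hat s$ were correct, the covariates of complete observations would have the law
$$d\hat G=\hat o\,dF_0,\qquad \hat o=(1-\pi)\hat w/(1-\hat s),$$
and the population design matrix would be $Q=\mathbb E_{\hat G}[pp'/\hat w]$.

**Assumption 2.1** (Regressors). *We have $k\le Cn$, $\sup_x|p(x)|^2\le Cn$, $\mathbb E_{F_0}pp'\succeq cI$, and $\mathbb E_{F_0}\exp\{(a'p)^2/C\}\le2$ for all unit vectors $a$.*

**Assumption 2.2** (Rare responses and overlap). *We have $n\log n/N\to0$. The functions $\hat w,\sigma^2,\hat\sigma^2$ take values in $[c,C]$, $\|\hat\sigma^2-\sigma^2\|_2\to0$, and $\hat G$ is a probability measure.*

The last condition says that $\hat s$ is a possible propensity score.

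**Definition 2.1** (Model). *Let $\mathbf{ps},\mathbf g,c_k\to0$ and fix $C_\epsilon\ge3$. Given $F_0$ and $\sigma^2$, the model $\mathcal P_n$ consists of all $G$ and all laws of $y$ given $x$ such that*
$$\|w-\hat w\|_2\le\mathbf{ps},\qquad |\beta-\tilde\beta|\le\mathbf g,\qquad \|r\|_4\le c_k,$$
$$1/2\le s/\hat s\le2,\qquad \mathbb E[\epsilon^2|x]=\sigma^2(x),\qquad \mathbb E[\epsilon^4|x]\le C_\epsilon\sigma^4(x).$$

Our estimator uses neither $F_0$ nor $\sigma^2$. Our lower bound holds even when both are known.

**Assumption 2.3** (Small misspecification). *One of the following holds.*

*(A) Approximate linearity: $\sqrt n\,c_k\to\infty$ and $\sqrt n\,\mathbf{ps}\,c_k\to0$.*

*(E) Essentially exact linearity: $\sqrt n\,c_k\to0$.*

The product condition in (A) is the analogue of Assumption 3.3 of [1], with the $L^4$ norm in place of the supremum norm.

### 2.2. Estimator

Starting from $S_0=0$, define for $l\ge1$
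$$\tau_l(x)=\sigma^2(x)+\frac{p(x)'S_{l-1}p(x)}n,\qquad S_l=\Big(\mathbb E_{\hat G}\frac{pp'}{\tau_l}\Big)^{-1}.\tag{2.1}$$
This is the fixed point iteration for the Marchenko–Pastur equation of weighted least squares. For each fixed $l$, the function $\tau_l$ and the eigenvalues of $S_l$ are bounded above and away from zero.

The *population inputs* of order $m$ are $(\omega_l^*,A_l^*)=(\tau_l,S_l)$ for $l\le m$, with one exception: in case (A), $(\omega_m^*,A_m^*)=(\hat w,Q^{-1})$.

**Definition 2.2** (Iterated Locally Robust Estimator). *Let $(\omega_l,A_l)_{l\le m}$ be weight functions and $k\times k$ matrices. For distinct complete observations $i_1,\dots,i_m$, put $b_0=\tilde\beta$ and*
$$b_l=b_{l-1}+A_l\,p_{i_l}\frac{y_{i_l}-p_{i_l}'b_{l-1}}{\omega_l(x_{i_l})},\qquad l=1,\dots,m.$$
*The estimator $\hat\beta_m$ is the average of $b_m$ over all such ordered $m$-tuples.*

In case (A), $\hat\beta_1$ is LRE with regression estimate $p'\tilde\beta$, up to the choice of the inverse design matrix. In general $\hat\beta_m$ is linear in the residuals,
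$$\alpha'\hat\beta_m=\alpha'\tilde\beta+\frac1n\sum_{i\le n}W_i(y_i-p_i'\tilde\beta),\tag{2.2}$$
with weights $W_i$ that do not depend on the responses.

We estimate the inputs from the incomplete observations.

**Definition 2.3** (Feasible inputs). *Let $L=\lceil\log n\rceil$. Split the incomplete sample into $1+mL$ blocks of equal size, discarding any remainder. For a block, let $\hat M[\omega]$ be its average of $\hat o\,pp'/\omega$.*

*On the first block, run (2.1) with $\hat\sigma^2$ and $\hat M$ in place of $\sigma^2$ and the expectation, obtaining $\hat\tau_l$ and $\hat S_l$. Put $\hat\omega_l=\hat\tau_l$, except that $\hat\omega_m=\hat w$ in case (A). Put $\tilde A_l=\hat M[\hat\omega_l]^{-1}$.*

*Give each $l$ its own $L$ further blocks, with averages $\hat M_1,\dots,\hat M_L$, and set*
$$A^{(0)}=\tilde A_l,\qquad A^{(j)}=\tilde A_l+(I-\tilde A_l\hat M_j[\hat\omega_l])A^{(j-1)},\qquad \hat A_l=A^{(L)}.$$

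The last recursion removes the bias caused by inverting a sample matrix.

## 3. Asymptotic Theory for the Iterated Estimator

Define
$$\Omega_m=Q^{-1}\,\mathbb E_{\hat G}\Big[\frac{pp'\,\tau_m}{\hat w^2}\Big]Q^{-1},\qquad V_m=\begin{cases}\alpha'\Omega_m\alpha&\text{in case (A)},\\ \alpha'S_m\alpha&\text{in case (E)}.\end{cases}$$
The matrix $\Omega_1$ is the variance of LRE in [1], evaluated at $r=0$ and $s=\hat s$. The matrix $S_1$ is the classical variance of generalized least squares. For $m\ge2$, the noise variance in these formulas is increased by $p'S_{m-1}p/n$, the prediction variance of the preceding step.

**Theorem 3.1** (Asymptotic normality). *Let Assumptions 2.1–2.3 hold, and suppose that*
$$\sqrt n\,\mathbf g\,\mathbf{ps}^m\to0.\tag{3.1}$$
*With feasible or population inputs, uniformly over $\mathcal P_n$,*
$$\sqrt n\,\alpha'(\hat\beta_m-\beta)=\frac1{\sqrt n}\sum_{i\le n}W_i\epsilon_i+o_P(1),\qquad \sqrt{n/V_m}\;\alpha'(\hat\beta_m-\beta)\to_dN(0,1).\tag{3.2}$$
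*Moreover, $n^{-1}\sum_iW_i^2(y_i-p_i'\tilde\beta)^2=V_m+o_P(1)$.*

Thus any polynomial mean square rate for the propensity score permits $\sqrt n$ inference under small misspecification, even when regressors outnumber responses. A choice of $m$ that is too large costs precision but keeps the confidence intervals valid.

**Theorem 3.2** (Efficiency bound). *Let Assumptions 2.1–2.3 hold, and suppose that*
$$\sqrt n\,\mathbf g\,\min(\mathbf{ps},1/\log n)^{m-1}\to\infty.\tag{3.3}$$
*Let $\ell$ be bounded, Lipschitz, even, and nondecreasing on $[0,\infty)$, and let $\xi\sim N(0,1)$. Then*
$$\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup_{P\in\mathcal P_n}\mathbb E_P\,\ell\Big(\sqrt{n/V_m}\,(\hat\vartheta-\alpha'\beta)\Big)\ge\mathbb E\,\ell(\xi),$$
*where the infimum is over all estimators. If (3.1) also holds, then $\alpha'\hat\beta_m$ attains the bound.*

Theorem 3.2 is the main result. Taking $\ell(x)=\min(x^2,K)$ and letting $K\to\infty$ shows that every estimator has worst-case mean squared error at least $(1-o(1))V_m/n$.

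The steps have a simple explanation. Take constant $\hat s$, $Q=I$ and $r=0$. Write $I+\mathcal D=\mathbb E_Gpp'$ and $u=\mathbb E_G\,p(y-p'\tilde\beta)$. Then
$$\alpha'(\beta-\tilde\beta)=\alpha'u-\alpha'\mathcal Du+\alpha'\mathcal D^2u-\cdots .$$
The first stage guarantees that the term with $\mathcal D^j$ is $O(\mathbf g\,\mathbf{ps}^j)$. A term below $n^{-1/2}$ can be dropped. A term above $n^{-1/2}$ must be estimated, and when $k\asymp n$ each such term adds variance of order $1/n$. The theorem says that no other use of the data avoids this cost.

The results have three limitations. They do not give the constant at a jump, where $\sqrt n\,\mathbf g\,\mathbf{ps}^m$ has a positive finite limit. They require $N\gg n\log n$. The sub-Gaussian condition also excludes dictionaries made of many group indicators.

## 4. Asymptotic Theory for Independent Regressors

The recursion (2.1) has a closed form when leverages are nearly constant. The propensity score may still depend on the covariates in an arbitrary way.

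**Assumption 4.1.** *The variance $\sigma^2$ is constant and $k/n\to\gamma$. Under $F_0$, $p=\Gamma z$, where the singular values of the $k\times k$ matrix $\Gamma$ lie in $[c,C]$. The entries of $z$ are independent and bounded by $C$, with mean zero and variance one, except that one entry may be the constant $1$.*

**Corollary 4.1** (The staircase). *Under Assumptions 2.1–2.3 and 4.1,*
$$V_m/V_1\to1+\gamma+\dots+\gamma^{m-1}.$$
*Let $\mathbf g=n^{-a}$ with $0<a<1/2$.*

*(i) If $\mathbf{ps}=n^{-b}$, $b>0$, and $(1/2-a)/b$ is not an integer, then the asymptotic minimax variance is $V_m$ with $m=\lceil(1/2-a)/b\rceil$.*

*(ii) If $\gamma\ge1$ and $\mathbf{ps}=n^{-o(1)}$, then no estimator is $\sqrt n$-consistent uniformly over $\mathcal P_n$.*

*Proof.* Put $M=\mathbb E_{\hat G}pp'$. For any matrix $B$ of bounded norm, $p'Bp/n$ has variance $O(1/n)$ under $F_0$, and hence under $\hat G$. Since $\mathbb E_{\hat G}p'M^{-1}p=k$, we get $\|p'M^{-1}p/n-\gamma\|_2\to0$.

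Let $t_l=\sigma^2\sum_{j<l}\gamma^j$. By induction and (5.1) below, $\|\tau_l-t_l\|_2\to0$ and $\|S_l-t_lM^{-1}\|\to0$. This gives the ratio in both cases. In (i), conditions (3.1) and (3.3) both hold. In (ii), condition (3.3) holds for every $m$, and the limiting ratio is at least $m$. ∎

The choice of weights matters already in this example. Suppose that in case (A) every step uses the inverse propensity inputs $(\hat w,Q^{-1})$. The same calculation, applied to the variance formula (6.3) below, replaces $\gamma$ by $\gamma\,\mathbb E_{\hat G}\hat w^{-2}$. Since $\mathbb E_{\hat G}\hat w^{-1}=1$, the extra factor exceeds one unless $\hat s$ is constant.

## 5. Appendix

### 5.1. Notation

We argue along an arbitrary sequence $P_n\in\mathcal P_n$, which gives uniformity. A function, vector or matrix is *bounded* if its supremum, Euclidean or operator norm is $O(1)$. Let $X=(x_1,\dots,x_n)$ and $\sigma_i^2=\sigma^2(x_i)$. Let $\mathbb E_n$ denote the average over complete observations.

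For a function $\psi$ of $d$ arguments, $U\psi$ is its average over ordered $d$-tuples of distinct complete observations. The average $U^{-i}\psi$ omits observation $i$.

The laws $F,G,\hat G$ have densities with respect to $F_0$ that are bounded above and away from zero. So $p$ is sub-Gaussian under each of them. Also $dG/dF_0=(1-\pi)w/(1-\pi w)$, which gives $\|dG/d\hat G-1\|_2\asymp\|w-\hat w\|_2$.

### 5.2. Tools

Under any of these laws, Hölder's inequality gives
$$\|\mathbb E[fpp']\|\lesssim\|f\|_2,\qquad |\mathbb E[f\tilde fp]|\lesssim\|f\|_2\|\tilde f\|_4 .\tag{5.1}$$
For $\nu$ i.i.d. vectors $z_i\in\mathbb R^k$ with bounded sub-Gaussian norm, with probability at least $1-2e^{-t}$,
$$\Big\|\nu^{-1}\sum_iz_iz_i'-\mathbb Ezz'\Big\|\lesssim\sqrt{(k+t)/\nu}+(k+t)/\nu;\tag{5.2}$$
see [14, Theorem 5.39 and Remark 5.40]. If a scalar kernel $\psi$ has mean zero in each of its $d$ arguments, then terms of $U\psi$ with different index sets are uncorrelated. Hence
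$$\|U\psi\|_{L^2}\lesssim n^{-d/2}\|\psi\|_{L^2}.\tag{5.3}$$

For a bounded function $f$, let $D_f(x)=f(x)p(x)p(x)'-\mathbb E_G[fpp']$. A *chain* of length $d\ge0$ is a vector-valued function
$$\psi(x_1,\dots,x_d)=C_1D_{f_1}(x_1)\,C_2D_{f_2}(x_2)\cdots C_dD_{f_d}(x_d)\,e,$$
where the $C_j$, the $f_j$ and the vector $e$ are nonrandom and bounded. It has mean zero in each argument. Let $\psi^\circ$ be the same product with each $D_f$ replaced by $fpp'$. Let $\psi^-$ be the chain with the factor $C_1D_{f_1}$ removed.

**Lemma 5.1** (Chains). *Let $\psi,\tilde\psi$ be chains of lengths $d,\tilde d$, and let $f$ be bounded.*

*(a) $\|p_i'U^{-i}\psi\|_{L^q}\lesssim1$ for each fixed $q$.*

*(b) $\mathbb E_n[f(x_i)(p_i'U^{-i}\psi)(p_i'U^{-i}\tilde\psi)]=\kappa+o_P(1)$. Here $\kappa=0$ if $d\ne\tilde d$. If $d=\tilde d$, then, for i.i.d. $x_0,\dots,x_d\sim G$,*
$$\kappa=n^{-d}\,\mathbb E\big[f(x_0)\,p_0'\psi^\circ(x_1,\dots,x_d)\;p_0'\tilde\psi^\circ(x_1,\dots,x_d)\big].$$

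*(c) If $d\ge1$, then, up to an error $O(n^{-1/2})$ in $L^2$,*
$$p_i'(U\psi-U^{-i}\psi)=\frac{p_i'C_1p_i}{n}\,f_1(x_i)\,p_i'U^{-i}\psi^- .$$

*Proof.* Call a factor $p_a'Bp_b$, with $a\ne b$ and $B$ bounded, an *edge*. An edge is $O(\sqrt n)$ in every $L^q$, and a factor $p_a'e$ is $O(1)$ in every $L^q$.

Expand the centerings in $p_i'\psi(x_{i_1},\dots,x_{i_d})$, where the indices are distinct and differ from the *root* $i$. The term $p_i'\psi^\circ$ has $d$ edges, and every other term has fewer. By Hölder's inequality, a term with $j$ edges is $O(n^{j/2})$ in every $L^q$.

Now consider the expectation of a product of several averages $p_i'U^{-i}\psi$, with a bounded function attached to each root. Let $D$ be the total length of the chains. The expectation is $O(n^{-D})$ times a sum over assignments of indices to the $D$ positions. Each summand is $O(n^{D/2})$. It vanishes if an index that is not a root occurs exactly once. At most $O(n^{D/2})$ summands remain, which proves (a).

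For (b), we compute the mean of the summand at root $1$, and the mean of the product of the summands at roots $1$ and $2$. An assignment that places a root in some position, or uses an index three or more times, has at most $(D-1)/2$ free indices. Such assignments contribute $O(n^{-1/2})$. So we may assume that the positions are matched in pairs and avoid the roots. We may also drop the centerings, since a term that loses an edge contributes $O(n^{-1/2})$.

Let $a$ and $b$ be the first indices of the two chains at root $1$. Integrating over $x_1$ replaces their first two edges by one factor $p_a'Bp_b$ with $B$ bounded. If $a\ne b$, an edge is lost. An edge is also lost if exactly one of the two chains is empty. If $a=b$, the new factor is $n$ times a bounded function of $x_a$. The index $a$ occurs in no other chain, so we can repeat the argument with $a$ as the root.

It follows that only assignments in which the two chains at each root have identical index sequences contribute. The first mean is therefore $\kappa+o(1)$. In the second, the index sets at the two roots are disjoint, so the mean is $\kappa^2+o(1)$. By (a), pairs of equal roots contribute $O(1/n)$ to the second moment of the average. Chebyshev's inequality proves (b).

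For (c), let $\psi_{j,i}$ be $\psi$ with $x_i$ in position $j$. Then
$$U\psi=\Big(1-\frac dn\Big)U^{-i}\psi+\frac1n\sum_{j=1}^dU^{-i}\psi_{j,i}.$$
For $j\ge2$ we have $\|p_i'\psi_{j,i}\|_{L^2}\lesssim n^{d/2}$. Indeed, a factor $p_i'Bp_i=O(n)$ arises only when all earlier positions are replaced by their means, and it then takes the place of $j\ge2$ edges. By (5.3), applied given $x_i$, such a term contributes $O(n^{-1}n^{-(d-1)/2}n^{d/2})=O(n^{-1/2})$.

The term $j=1$ gives the stated expression, apart from its centering. That centering and $(d/n)p_i'U^{-i}\psi$ are $O(1/n)$ by (a). ∎

**Lemma 5.2** (Feasible inputs). *With probability tending to one, the $\hat\omega_l$ are bounded above and away from zero, and*
$$\|\hat\omega_l-\omega_l^*\|_2+\|\hat A_l-A_l^*\|=o_P(1).$$
*Put $M_l=\mathbb E_{\hat G}[pp'/\hat\omega_l]$ and $K_l=\hat A_l-M_l^{-1}$. Then $a'K_lb=o_P(n^{-1/2})$ for all vectors $a,b$ of norm $O_P(1)$ that are functions of the blocks not assigned to $l$.*

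*Proof.* The block size $\nu$ satisfies $\nu/n\to\infty$. Suppose that $\|\hat S_{l-1}-S_{l-1}\|=o_P(1)$. Then $\hat\tau_l$ is uniformly within $o_P(1)$ of the nonrandom function $\hat\sigma^2+p'S_{l-1}p/n$, which is within $o(1)$ of $\tau_l$ in $L^2$. By (5.1) and (5.2), $\|\hat S_l-S_l\|=o_P(1)$. Induction gives the claims on $\hat\omega_l$. It also shows that $\tilde A_l$ and $M_l^{-1}$ are $A_l^*+o_P(1)$; for the weight $\hat w$ this follows directly from (5.2).

Condition on the first block. Put $R=I-\tilde A_lM_l$ and $Z_j=\tilde A_l(\hat M_j[\hat\omega_l]-M_l)$. Then
$$A^{(j)}-M_l^{-1}=R\,(A^{(j-1)}-M_l^{-1})-Z_jA^{(j-1)},$$
and so
$$K_l=R^L(\tilde A_l-M_l^{-1})-\sum_{j=1}^LR^{L-j}Z_jA^{(j-1)}.$$
We have $\|R\|=o_P(1)$, and $\max_j\|Z_j\|=o_P(1)$ by (5.2) with $t=\log n$. Hence all $A^{(j)}$ are bounded with probability tending to one, and $\|K_l\|=o_P(1)$.

When $\|R\|\le1/3$, the first term of $K_l$ is $O_P(1/n)$. In the sum, insert the indicators that $A^{(j-1)}$ is bounded. Its contribution to $a'K_lb$ is then a martingale with variance $O(|a|^2|b|^2\nu^{-1}\sum_j9^{j-L})$, conditionally on the other blocks. This is $o_P(1/n)$. ∎

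## 6. Proof of Theorem 3.1

Condition on the incomplete sample. By Lemma 5.2, in Steps 1–3 we may treat the inputs $(\omega_l,A_l)$ as nonrandom, with $\omega_l$ bounded above and away from zero and $\|\omega_l-\omega_l^*\|_2+\|A_l-A_l^*\|\to0$.

*Step 1. Expansion.* Put $B_l(x)=I-p(x)p(x)'A_l'/\omega_l(x)$. Define
$$a_m=\alpha,\qquad a_l=U[B_{l+1}\cdots B_m\alpha],\qquad \phi_{l,i}=\frac{p_i'A_l'a_l^{-i}}{\omega_l(x_i)} .$$
Here each factor $B_j$ has its own argument, and $a_l^{-i}$ uses $U^{-i}$. Unrolling Definition 2.2 gives $W_i=\sum_{l=1}^m\phi_{l,i}$ and
$$\alpha'(\hat\beta_m-\beta)=\mathbb E_nW_i\epsilon_i+\mathcal R,\qquad \mathcal R=a_0'(\tilde\beta-\beta)+\mathbb E_nW_ir(x_i).\tag{6.1}$$
Since $\mathbb E_na_l^{-i}=a_l$, we also have
$$a_{l-1}=a_l-\mathbb E_np_i\phi_{l,i}.\tag{6.2}$$

Write $B_l=\bar B_l-D_{1/\omega_l}A_l'$ with $\bar B_l=\mathbb E_GB_l$. By (5.1), $\|\bar B_l\|\to0$. Thus $a_l$ is a finite sum of averages of chains. One of them, the *leading chain*, has length $m-l$. Each of the others contains a factor $\bar B_j$, and is therefore $o(1)$ times a chain.

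*Step 2. The noise term.* By Lemma 5.1(a), $\|W_i\|_{L^q}\lesssim1$, and only the leading chains matter in $\mathbb E_n\sigma_i^2W_i^2$. They have different lengths. Apply Lemma 5.1(b), and integrate each $\kappa$ successively from the root. This gives $\mathbb E_n\sigma_i^2W_i^2=\alpha'\Sigma_m\alpha+o_P(1)$, where
$$\Sigma_0=0,\qquad \Sigma_l=A_l\,\mathbb E_G\Big[\frac{pp'}{\omega_l^2}\Big(\sigma^2+\frac{p'\Sigma_{l-1}p}n\Big)\Big]A_l'.\tag{6.3}$$
By induction and (5.1), $\Sigma_l=S_l+o(1)$ for $l<m$. At the last step, $\Sigma_m$ is $\Omega_m+o(1)$ in case (A) and $S_m+o(1)$ in case (E). Hence
$$\mathbb E_n\sigma_i^2W_i^2=V_m+o_P(1).\tag{6.4}$$
The number $V_m$ is bounded above and away from zero, and $\mathbb E_nW_i^4=O_P(1)$. Lyapunov's theorem, applied given $X$, yields $(nV_m)^{-1/2}\sum_iW_i\epsilon_i\to_dN(0,1)$.

Also $\mathbb E_nW_i^2(\epsilon_i^2-\sigma_i^2)=o_P(1)$ and $\|g-p'\tilde\beta\|_4\lesssim\mathbf g+c_k\to0$. With the Cauchy–Schwarz inequality, these facts give consistency of the variance estimator.

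*Step 3. Fluctuation of $\mathcal R$.* For a chain $\psi$ of length $d\ge1$ and a vector $e$, the kernel $e'\psi$ has at most $d-1$ edges. By (5.3), $\|e'U\psi\|_{L^2}\lesssim|e|/\sqrt n$. So $a_0'(\tilde\beta-\beta)$ has standard deviation $O(\mathbf g/\sqrt n)$.

The term $\mathbb E_nW_ir(x_i)$ is a finite sum of terms $U[(rfp)'\psi]$, where $f$ is bounded and $rfp$ has its own argument. Split $rfp$ into its mean, of norm $O(c_k)$, and its centered part. The mean is handled as above. The centered part gives a kernel with mean zero in each of $d+1$ arguments, and with $L^2$ norm $O(\|r\|_4n^{d/2})$. By (5.3),
$$\sqrt n(\mathcal R-\mathbb E\mathcal R)=O_P(\mathbf g+c_k)=o_P(1).$$

*Step 4. Bias.* Given the incomplete sample,
$$\mathbb E\mathcal R=(\bar B_1\cdots\bar B_m\alpha)'(\tilde\beta-\beta)+\sum_{l=1}^m(\bar B_{l+1}\cdots\bar B_m\alpha)'A_l\,\mathbb E_G[pr/\omega_l].$$
Substitute $A_l=M_l^{-1}+K_l$ everywhere and expand. For population inputs, take $M_l=(A_l^*)^{-1}$ and $K_l=0$. Each $K_l$ occurs at most once in each product. By Lemma 5.2, every product containing some $K_l$ is $o_P(n^{-1/2})$.

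In the remaining products, $\bar B_l$ is replaced by $I-\mathbb E_G[pp'/\omega_l]M_l^{-1}$, which is $O_P(\mathbf{ps})$ by (5.1). The first term is then $O_P(\mathbf g\,\mathbf{ps}^m)$, and the terms with $l<m$ are $O_P(\mathbf{ps}\,c_k)$. The term $l=m$ is $O_P(c_k)$, which suffices in case (E). In case (A), $\mathbb E_F\,pr=0$ gives
$$\mathbb E_G[pr/\hat w]=\mathbb E_F[pr(w/\hat w-1)]=O(\mathbf{ps}\,c_k).$$
Thus $\sqrt n\,\mathbb E\mathcal R=o_P(1)$, and (3.2) follows from (6.1). ∎

## 7. Proof of Theorem 3.2

We construct a prior under which, given $X$, the responses have an unknown location in the direction $(\sigma_i^2W_i)_{i\le n}$. The data then cannot separate the error $\sum_iW_i\epsilon_i$ from the signal. The difficulty is that this direction depends on $X$, while a prior must be chosen before $X$ is drawn. We resolve it by letting the propensity score share hidden coefficients with the regression function.

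Replace $\mathbf{ps}$ by $\min(\mathbf{ps},1/\log n)$, and then replace $\mathbf g$ by $\min(\mathbf g,n^{-1/2}\mathbf{ps}^{1/2-m})$. This shrinks the model, preserves (3.3) and Assumption 2.3, and ensures (3.1). So Theorem 3.1 applies.

Throughout this section we use the population inputs and drop their stars. They are the same for all $P\in\mathcal P_n$, so $\hat\beta_m$ is a statistic. Put
$$h(x)=\tau_m(x)\,p(x)'A_m\alpha/\omega_m(x).$$
Then $\|h\|_4\lesssim1$. In case (E), $h$ is linear in $p$.

**Lemma 7.1** (The weights solve a triangular system). *There are nonrandom bounded functions $f_{lj}$, $1\le l<j\le m$, not depending on $P$, with the following property. Define*
$$H_{lj}=1\{j=l+1\}I-\mathbb E_n[f_{lj}(x_i)p_ip_i']A_j,\qquad \check a_m=\alpha,\qquad \check a_l=\sum_{j>l}H_{lj}\check a_j .\tag{7.1}$$
*Then, uniformly over $\mathcal P_n$,*
$$\mathbb E_n\Big(\sigma_i^2W_i-h(x_i)-\sum_{l<m}p_i'S_l\check a_l\Big)^2=o_P(1).$$

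*Proof.* Let $1\le l<m$. Apply Lemma 5.1(c) to the leading chain of $S_la_l$. The other chains contribute $o(1)$ by parts (a) and (c). Since $p'S_lp/n=\tau_{l+1}-\sigma^2$, we obtain
$$\tau_l(x_i)\phi_{l,i}=p_i'S_la_l+(\tau_{l+1}(x_i)-\sigma_i^2)\phi_{l+1,i}+o_{L^2}(1).\tag{7.2}$$
The middle term on the right plays the role of the Onsager correction in message passing [15].

Now define functions by the exact versions of (6.2) and (7.2). Set $\check a_m=\alpha$ and $\check\phi_m=p'A_m\alpha/\omega_m$. For $l=m-1,\dots,1$, set
$$\check a_l=\check a_{l+1}-\mathbb E_np_i\check\phi_{l+1}(x_i),\qquad \tau_l\check\phi_l=p'S_l\check a_l+(\tau_{l+1}-\sigma^2)\check\phi_{l+1}.$$
The second relation shows that $\check\phi_{l+1}=\sum_{j>l}f_{lj}\,p'A_j\check a_j$ for nonrandom bounded $f_{lj}$. The first relation then becomes (7.1).

By (5.2), $\|\mathbb E_np_ip_i'\|=O_P(1)$. For any numbers $z_i$ we have $|\mathbb E_np_iz_i|^2\le\|\mathbb E_np_ip_i'\|\,\mathbb E_nz_i^2$. Downward induction using (6.2) and (7.2) therefore gives
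$$|\check a_l-a_l|=o_P(1),\qquad \mathbb E_n(\check\phi_l(x_i)-\phi_{l,i})^2=o_P(1).$$
Finally, sum the second relation over $l<m$. Since $\tau_1=\sigma^2$, the sum telescopes to
$$\sigma^2\sum_{l\le m}\check\phi_l=h+\sum_{l<m}p'S_l\check a_l .\qquad∎$$

The telescoping is where the particular weights (2.1) are needed.

*Proof of Theorem 3.2.* By (3.3), we can choose positive $\eta\to0$ and $T\to\infty$ such that
$$\eta=o(\min(\mathbf{ps},1/\log n)),\qquad Tn^{-1/2}\eta^{1-m}=o(\mathbf g),\qquad\text{and, in case (A),}\quad Tn^{-1/2}=o(c_k).\tag{7.3}$$
If $m=1$, there are no hidden coefficients below, $\eta$ is not needed, and $G=\hat G$.

*Step 1. A joint measure for hidden coefficients and covariates.* Let $\theta=(\theta_1,\dots,\theta_{m-1})$ and $\zeta=(\zeta_1,\dots,\zeta_{m-1})$ have components in $\mathbb R^k$. Append the fixed values $\theta_m=\alpha$ and $\zeta_m=0$. Put
$$\Phi_X(\theta)=\frac12\sum_{l<m}|\theta_l|^2-\sum_{l<j\le m}\eta^{j-l}\theta_l'H_{lj}\theta_j,$$
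and define $\Phi_X(\zeta)$ by the same formula. Consider the $\sigma$-finite measure
$$\Lambda(d\theta,d\zeta,dX)=\exp\{-n\Phi_X(\theta)-n\Phi_X(\zeta)\}\,d\theta\,d\zeta\,\hat G^n(dX)$$
and the sets
$$\mathcal T=\{|\theta_l|,|\zeta_l|\le R_0\text{ for all }l<m\},\qquad \mathcal E=\{\|\mathbb E_np_ip_i'\|\le C_0\}.$$
Here $R_0=1+\sup_n\sqrt{2k/n}$. By (5.2), we can fix $C_0$ so that $G^n(\mathcal E)\to1$ uniformly over all $G$ with $dG/d\hat G\le2$. Let $\Lambda_{\mathcal T}$ and $\Lambda_{\mathcal E}$ be the normalized restrictions of $\Lambda$ to these sets. The descriptions in the next two steps show that both masses are positive and finite for large $n$.

*Step 2. Given the coefficients, the covariates are i.i.d.* Each $H_{lj}$ is a sample average. So, given $(\theta,\zeta)\in\mathcal T$, the $x_i$ are i.i.d. with law proportional to $e^q\,d\hat G$, where
$$q(x)=-\sum_{l<j\le m}\eta^{j-l}f_{lj}(x)\big\{(\theta_l'p)(p'A_j\theta_j)+(\zeta_l'p)(p'A_j\zeta_j)\big\}.$$
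Under $\hat G$, the function $q$ has sub-exponential norm $O(\eta)$, uniformly on $\mathcal T$.

Let $\bar q$ be $q$ clipped to $[-1/4,1/4]$, and let $G_{\theta,\zeta}$ be the law proportional to $e^{\bar q}d\hat G$. By (7.3),
$$\mathbb E_{\hat G}|e^q-e^{\bar q}|\lesssim e^{-c/\eta}=o(1/n).$$
Hence the conditional law of $X$ is within $o(1)$ of $G_{\theta,\zeta}^n$ in total variation. Moreover,
$$e^{-1/2}\le dG_{\theta,\zeta}/d\hat G\le e^{1/2},\qquad \|dG_{\theta,\zeta}/d\hat G-1\|_2\lesssim\eta.\tag{7.4}$$
In particular, $\Lambda_{\mathcal T}(\mathcal E)\to1$.

*Step 3. Given the covariates, the coefficients are Gaussian.* For $X\in\mathcal E$, the $H_{lj}$ are bounded. The two quadratic functions $\Phi_X$ then have the same Hessian, $I+O(\eta)$. So $\theta$ and $\zeta$ are independent Gaussian vectors with a common covariance $\Gamma_X\preceq2I/n$. The mean of $\zeta$ is zero.

Write the mean of $\theta_l$ as $\mu_l=\eta^{m-l}\nu_l$, with $\nu_m=\alpha$. The first order conditions for the minimum of $\Phi_X$ read
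$$\nu_l=\sum_{j>l}H_{lj}\nu_j+\sum_{j<l}\eta^{2(l-j)}H_{jl}'\nu_j,\qquad l<m .$$
This is an $O(\eta^2)$ perturbation of the triangular system (7.1), whose inverse is bounded. Therefore, uniformly on $\mathcal E$,
$$|\nu_l-\check a_l|\lesssim\eta^2,\qquad |\mu_l|\lesssim\eta\qquad(l<m).\tag{7.5}$$
Gaussian concentration now gives $\Lambda_{\mathcal E}(\mathcal T)\to1$.

Thus $\Lambda_{\mathcal T}$ and $\Lambda_{\mathcal E}$ are both within $o(1)$ in total variation of the normalized restriction of $\Lambda$ to $\mathcal T\cap\mathcal E$. They are therefore within $o(1)$ of each other.

*Step 4. The prior.* Fix $\rho>0$. Draw $(\theta,\zeta)$ from its marginal law under $\Lambda_{\mathcal T}$. Independently, draw $t$ from $N(0,\rho^2)$ conditioned on $|t|\le T$. Set $G=G_{\theta,\zeta}$, let $\epsilon|x\sim N(0,\sigma^2(x))$, and put
$$g=p'\tilde\beta+\frac1{\sqrt n}\Big\{t\,h+\sum_{l<m}\eta^{l-m}\,p'S_l\big(t\theta_l+\sqrt{T^2-t^2}\,\zeta_l\big)\Big\}.\tag{7.6}$$
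For large $n$, every such law belongs to $\mathcal P_n$:

- By (7.4), $\|w-\hat w\|_2\lesssim\eta=o(\mathbf{ps})$. The ratio $s/\hat s$ lies between $1$ and the odds ratio $dG/d\hat G$, and hence in $[1/2,2]$.
- We have $|\beta-\tilde\beta|\lesssim\|g-p'\tilde\beta\|_2\lesssim Tn^{-1/2}\eta^{1-m}=o(\mathbf g)$.
- The function $r$ is the residual of $th/\sqrt n$ after projection on $p$. It is zero in case (E). In case (A), $\|r\|_4\lesssim T/\sqrt n=o(c_k)$.

Let $\mathbb P$ be the resulting joint law of the parameters and the data. For $X\in\mathcal E$, define
$$\delta_i=h(x_i)+\sum_{l<m}p_i'S_l\nu_l,\qquad J=\mathbb E_n\frac{\delta_i^2}{\sigma_i^2},\qquad Z=\frac1{\sqrt n}\sum_{i\le n}\frac{\delta_i\epsilon_i}{\sigma_i^2},$$
and set them to zero otherwise. Lemma 7.1, (3.2) and (6.4) hold uniformly over $\mathcal P_n$, and so they hold under $\mathbb P$. With (7.5), they give $\mathbb E_n(\delta_i-\sigma_i^2W_i)^2=o_{\mathbb P}(1)$, and hence
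$$J=V_m+o_{\mathbb P}(1),\qquad \sqrt n\,\alpha'(\hat\beta_m-\beta)=Z+o_{\mathbb P}(1).\tag{7.7}$$

*Step 5. Reduction to a Gaussian shift.* For $X\in\mathcal E$, define $\Xi$ by
$$t\theta+\sqrt{T^2-t^2}\,\zeta=t\mu+T\,\Xi .$$
By (7.6),
$$y_i=p_i'\tilde\beta+\frac T{\sqrt n}\sum_{l<m}\eta^{l-m}p_i'S_l\Xi_l+\frac{t\,\delta_i}{\sqrt n}+\epsilon_i.\tag{7.8}$$
By Steps 2 and 3, we may replace the law of $(\theta,\zeta,X)$ by $\Lambda_{\mathcal E}$ at a cost $o(1)$ in total variation. After this replacement, $\Xi$ has law $N(0,\Gamma_X)$ given $(X,t)$, because $\theta$ and $\zeta$ have the same covariance. So $t$ is independent of $(X,\Xi)$. This is the purpose of the second copy $\zeta$.

At a further cost $o(1)$, we may remove the truncation of $t$ in the law of $(X,\Xi,t,\epsilon)$, keeping (7.8) as the definition of $y$. Call the resulting law $\mathbb P^*$.

Under $\mathbb P^*$ and given $(X,\Xi)$, equation (7.8) is a Gaussian shift in $t$ with information $J$ and prior $N(0,\rho^2)$. The incomplete sample is independent of all these variables. Given the data and $\Xi$, the variable $t$ is therefore normal with variance $1/(J+\rho^{-2})$. The sum $Z+Jt$ is a function of the data and $\Xi$. So, under the same conditioning, $Z$ is normal with variance $J^2/(J+\rho^{-2})$.

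*Step 6. Conclusion.* For any estimator $\hat\vartheta$, (7.7) gives
$$\sqrt n(\hat\vartheta-\alpha'\beta)=\sqrt n(\hat\vartheta-\alpha'\hat\beta_m)+Z+o_{\mathbb P}(1).$$
The first term on the right is a function of the data, and the remainder does not depend on $\hat\vartheta$. Since $\ell$ is bounded and Lipschitz, we may drop the remainder and pass to $\mathbb P^*$. Anderson's inequality states that $\mathbb E\ell(a+b\xi)\ge\mathbb E\ell(b\xi)$ for all real $a,b$. Applying it given the data and $\Xi$, and using $J=V_m+o_P(1)$, we obtain
$$\sup_{P\in\mathcal P_n}\mathbb E_P\,\ell\Big(\sqrt{n/V_m}(\hat\vartheta-\alpha'\beta)\Big)\ge\mathbb E\,\ell\bigg(\xi\sqrt{\frac{V_m}{V_m+\rho^{-2}}}\bigg)-o(1),$$
uniformly in $\hat\vartheta$. Since $V_m$ is bounded away from zero, letting $n\to\infty$ and then $\rho\to\infty$ proves the lower bound. Attainment follows from Theorem 3.1. ∎
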